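# The transition temperature of conditioned Curie–Weiss models is NP-hard to locate between the binodal and the spinodal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can compute the transition temperature of an inhomogeneous Curie–Weiss model conditioned on its magnetization $\mu$. One eigenvalue locates it within the factor $\mu/((1-\mu^2)\operatorname{artanh}\mu)$, and every smaller factor is NP-hard. We also show that the conditioned free-energy density is approximation resistant exactly between the binodal and the spinodal of the classical Curie–Weiss model. Both results extend to every finite set of vector spins, including Potts spins.

## 1 Introduction

Conditioning a spin system on an atypical magnetization exposes states that its Gibbs measure rarely visits. Worah, Khot and Varadhan [1] use this idea to explore protein conformations. They relate the conditioned free-energy of an inhomogeneous Curie–Weiss Hamiltonian to an unbalanced $2\to1$ norm, which they approximate by a semidefinite program (SDP). Their guarantee depends on the unknown optimum, and they note that an explicit constant would be preferable. We ask what any polynomial-time algorithm can guarantee about the conditioned free-energy itself.

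The most basic feature of this free-energy is the temperature at which the homogeneous state stops being optimal. For balanced $\pm1$ spins that temperature is an eigenvalue. For unbalanced spins the transition can be of first order: a distant state may take over while the homogeneous state is still locally stable. The eigenvalue then gives only a window.

Earlier lower bounds do not say whether this window can be narrowed. Galanis, Kalavasis and Kandiros [9] proved Kunisky's conjecture [12] that Ising partition functions are NP-hard to approximate once the spectral width exceeds one. Galanis, Štefankovič and Vigoda [10] extended this to the edge of the critical window. Closest to our setting, Carlson, Davies, Kolla and Perkins [5] found a hardness threshold for the fixed-magnetization Ising model on bounded-degree graphs. The reductions in [5, 9] couple gadgets that are ordered in both the yes and the no case. Briët, Regev and Saket [4] proved the optimal $2/\pi$ hardness for unconditioned ground states, and Bandeira, Kunisky and Wein [2] gave low-degree evidence that spectral certificates are optimal on certain random instances.

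Locating a transition requires a stronger kind of soundness. In the no case, *no* state may beat the homogeneous one, even by reordering a vanishing fraction of the spins. A small additive error in the free-energy is therefore useless. Excluding such sparse solutions is a recurring obstacle in hardness of approximation; see Bhattiprolu [3]. Our reduction has a soundness error proportional to the size of the perturbation, however small that is.

We obtain two results: (1) the optimal approximation factor for the transition temperature (Theorem 1), and (2) a division of the temperature axis into a trivial, an approximation-resistant and a partly approximable phase (Theorem 2). Both assume only $\mathrm P\ne\mathrm{NP}$. Section 2 states them, Section 3 evaluates them for Ising and Potts spins, and Section 4 discusses their scope. The supplement contains the proofs.

## 2 Theoretical Framework

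### 2.1 Conditioned Hamiltonians and their free-energy

Fix a finite spin set $\Sigma\subset\mathbb R^q$ with $|\Sigma|\ge2$, and a law $p$ on $\Sigma$ with full support. The model of [1] has $\Sigma=\{\pm1\}$.

An instance is a rational matrix $A\in\mathbb R^{m\times N}$ with rows $A_i$. There are $n$ spins $x_j\in\Sigma$. Spin $j$ carries a row $h_j$ of $A$, and each row is used $n/m$ times. Put
$$H(x)=\Big\|\sum_j h_jx_j^{T}\Big\|_F^2,\qquad \Psi_\beta(A)=\lim_{n\to\infty}\frac1n\log\sum_x e^{\beta H(x)/2n}.$$
The sum is over configurations with a prescribed empirical law, which tends to $p$. The sign of the exponent is the one used in the variational calculation of [1].

We take $A$ to be *centered*, meaning $\sum_iA_i=0$. Any coupling matrix $AA^T$ with constant row sums reduces to this case by subtracting the mean row. Translating $\Sigma$ now leaves $H$ unchanged, so we assume that $p$ has mean zero. Let $\lambda(A)=\|A^TA\|/m$, and call a centered $A$ *normalized* if $\lambda(A)\le1$.

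Write $s(P)$ for the mean of a law $P$ on $\Sigma$. Group configurations by the empirical law $P_i$ of the spins that carry row $i$. Stirling's formula gives $\Psi_\beta(A)=\mathrm{Ent}(p)+\Gamma_\beta(A)$, where $\mathrm{Ent}$ is Shannon entropy and
$$\Gamma_\beta(A)=\max_{\frac1m\sum_iP_i=p}\ \frac\beta2\Big\|\frac1m\sum_iA_i\,s(P_i)^T\Big\|_F^2-\frac1m\sum_i\mathrm{KL}(P_i\|p).\tag{1}$$
The homogeneous state $P_i\equiv p$ has value zero, and $\Gamma_\beta$ is nondecreasing in $\beta$. The transition occurs at the inverse temperature
$$\beta_c(A)=\sup\{\beta:\Gamma_\beta(A)=0\}.$$

### 2.2 The Binodal and the Spinodal

Let $C$ be the covariance matrix of $p$, and define
$$\beta_{\rm bin}=\inf_{s(P)\ne0}\frac{2\,\mathrm{KL}(P\|p)}{|s(P)|^2},\qquad \beta_{\rm sp}=\frac1{\|C\|}.$$
At these values $p$ ceases to be, respectively, a global and a local maximizer of the classical Curie–Weiss functional $\frac\beta2|s(P)|^2-\mathrm{KL}(P\|p)$. Between them lies the *metastable region*. The concave envelope of this functional at $p$ is
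$$\Gamma^+(\beta)=\sup_{\mathbb EP=p}\mathbb E\Big[\frac\beta2|s(P)|^2-\mathrm{KL}(P\|p)\Big],$$
where $P$ is now random. Every normalized $A$ satisfies $0\le\Gamma_\beta(A)\le\Gamma^+(\beta)$.

### 2.3 Approximation Thresholds

A $\kappa$-approximation of a positive number is an interval $[x,\kappa x]$ containing it.

**Theorem 1 (Transition temperature).** *Every centered $A\neq0$ satisfies*
$$\beta_{\rm bin}\le\lambda(A)\,\beta_c(A)\le\beta_{\rm sp}.$$
*For every $\varepsilon>0$ there is a polynomial-time map from 3-CNF formulas to normalized matrices such that $\beta_c(A)\le\beta_{\rm bin}+\varepsilon$ for satisfiable formulas and $\beta_c(A)\ge\beta_{\rm sp}-\varepsilon$ for unsatisfiable ones.*

*Hence $\kappa$-approximating $\beta_c$ takes polynomial time for $\kappa>\beta_{\rm sp}/\beta_{\rm bin}$ and is NP-hard for $1\le\kappa<\beta_{\rm sp}/\beta_{\rm bin}$.*

Let $w(\beta)$ be the infimum of all $w$ for which some polynomial-time algorithm, given a normalized $A$, outputs an interval of length $w$ containing $\Psi_\beta(A)$. An algorithm that ignores its input achieves $\Gamma^+(\beta)$.

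**Theorem 2 (Computational phase diagram).** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *If $\beta\le\beta_{\rm bin}$, then $w(\beta)=\Gamma^+(\beta)=0$.*
2. *If $\beta_{\rm bin}<\beta\le\beta_{\rm sp}$, then $w(\beta)=\Gamma^+(\beta)>0$.*
3. *If $\beta>\beta_{\rm sp}$, then $0<w(\beta)<\Gamma^+(\beta)$.*

*Moreover, for $\beta_{\rm bin}<\beta<\beta_{\rm sp}$ and $0<\varepsilon<\Gamma^+(\beta)$, it is NP-hard to distinguish $\Gamma_\beta(A)=0$ from $\Gamma_\beta(A)\ge\Gamma^+(\beta)-\varepsilon$.*

### 2.4 The Reduction and Its Guarantees

**Theorem 3 (Informal).** *It is NP-hard to distinguish matrices that can generate a prescribed law of local fields from matrices all of whose fields are dominated by a Gaussian in Lipschitz convex tests. The domination holds up to an error that is small relative to the squared norm of the vector generating the field (see Theorem 4).*

The reduction starts from a list of constraints $(v_a,b_a)_a$, supplied by Lemma 6. Here $a$ ranges over the nonempty subsets of $[k]$, $v_a$ is a variable from a set $X$, and $b_a$ is a sign. In a random constraint, each $v_a$ has the same law $\pi$.

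> **Algorithm 1: a uniformly random row of $A$**
>
> **Parameters:** $D\ge1$, $J\ge2$, $k_0\ge D$ and $\eta>0$. Set $k_j=Jk_{j-1}^2$, $k=k_J$ and $t=4^k$. Take the list of Lemma 6 for $(k,\eta)$.
>
> **Columns:** a vector $z$ is a tuple $(z_1,\dots,z_D)$, where $z_d$ is a symmetric function on $X^{1+dt}$. Its norm is given by $|z|^2=\sum_d\mathbb E_{\pi^{\otimes(1+dt)}}z_d^2$.
>
> 1. Draw a uniform scale $j\in[J]$ and a uniform constraint $(v,b)$.
> 2. Draw independent blocks $u_1,\dots,u_k\sim\pi^{\otimes t}$.
> 3. For $a\subseteq[k_j]$ with $1\le|a|\le D$, set $y_a=\binom{k_j}{|a|}^{-1/2}z_{|a|}\big(v_a,(u_i)_{i\in a}\big)$.
> 4. Return the linear form $z\mapsto\sum_ab_ay_a$.

A satisfying assignment turns the sum in step 4 into an approximate Hermite expansion with coefficients of our choice. For an unsatisfiable formula, the $b_a$ act like independent signs. The blocks and the random scale prevent the variance $\sum_a y_a^2$ from being inflated on a significant set of rows.

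The list is built with Chan's theorem and his direct sum [6]. Hiding one question among random ones goes back to Feige and Kilian [8], and symmetrization is used similarly by Raghavendra, Steurer and Tulsiani [14]. Bhattiprolu [3] samples at many scales in a different test for sparse vectors.

## 3 Application: Unbalanced and Multi-State Spins

### 3.1 Unbalanced Ising Spins

Let $\Sigma=\{\pm1\}$ with magnetization $\mu\in(0,1)$. The unbalance in the sense of [1] is $\delta=(1+\mu^2)/2$. Then
$$\beta_{\rm bin}=\frac{\operatorname{artanh}\mu}{\mu},\qquad\beta_{\rm sp}=\frac1{1-\mu^2}.$$
The first formula is the dual form of the Kearns–Saul inequality [11]. To check it, note that the entropy of a spin with mean $x$ is a concave function of $x^2$. The tangent at $\mu^2$ gives $\mathrm{KL}\ge\frac{\operatorname{artanh}\mu}{2\mu}(x-\mu)^2$, with equality at $x=-\mu$.

| $\mu$ | $\delta$ | $\beta_{\rm bin}$ | $\beta_{\rm sp}$ | Optimal factor |
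|---|---|---|---|---|
| 0 | 0.5 | 1 | 1 | 1 |
| 0.5 | 0.625 | 1.099 | 1.333 | 1.21 |
| 0.9 | 0.905 | 1.636 | 5.263 | 3.22 |
| 0.99 | 0.990 | 2.673 | 50.25 | 18.8 |

Every nonzero magnetization makes the transition temperature hard to compute. The optimal factor grows like $1/\big((1-\delta)\log\frac1{1-\delta}\big)$, so no constant factor works for all $\delta$.

### 3.2 Potts Spins

Residues with several states, such as helix, sheet and coil, correspond to the standard basis $\Sigma$ of $\mathbb R^q$. For uniform $p$ and $q\ge3$ we have $\beta_{\rm sp}=q$. The binodal is the Curie–Weiss–Potts critical point $2\frac{q-1}{q-2}\log(q-1)$ [7]. The optimal factor is therefore
$$\frac{q(q-2)}{2(q-1)\log(q-1)}>1.$$
With three or more states, even the balanced problem is hard.

## 4 Discussion

**Interpretation.** In the metastable region, no refinement of the SDP in [1] can estimate the conditioned free-energy with a better worst-case error than an algorithm that ignores $A$. Beyond the spinodal an SDP does improve on that error.

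**Limitations.** The theorems concern the exact free-energy (1), rather than the $\ell_1$ expression that [1] uses in its place. The hard instances are very large and say nothing about the tridiagonal Ubiquitin Hamiltonian.

**Future directions.** We do not determine $w(\beta)$ beyond the spinodal. The proof gives $w(\beta)\ge\Gamma^+(\beta)-\Gamma^G(\beta)$, with $\Gamma^G$ defined in Section A.2. Whether equality holds there is left open.

## A Supplementary Information

### A.1 Notation

Rescaling $\Sigma$ only rescales $\beta$, so we assume $\operatorname{diam}\Sigma\le1$. Since $p$ has mean zero, $|\sigma|\le1$ on $\Sigma$.

| Symbol | Meaning |
|---|---|
| $Y_Z$ | $Z^TA_i$ for a uniform $i\in[m]$, where $Z\in\mathbb R^{N\times q}$ |
| $Q,\ r$ | $Z^TZ$ and $\operatorname{tr}Q$ |
| $G_Q,\ g$ | a centered Gaussian vector with covariance $Q$; a standard real Gaussian |
| $W_1$ | the Wasserstein-1 distance |
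| $\mathcal C$ | convex $C^3$ functions $\varphi$ on $\mathbb R^q$ with $\varphi(0)=0$ whose first three derivatives along every unit direction lie in $[-1,1]$ |
| character | a vector $(\prod_{i\in a}\chi_i)_{\emptyset\ne a\subseteq[k]}$ with $\chi\in\{\pm1\}^k$ |

### A.2 Theorem and Lemma Statements

**Theorem 4.** *Let $\nu$ be a finitely supported mean-zero law on $\mathbb R^q$, and let $\varepsilon>0$. There is a polynomial-time map from 3-CNF formulas to nonzero normalized matrices with the following properties.*

- *If the formula is satisfiable, some $Z$ has $r\le\mathbb E_\nu|y|^2$ and $W_1(Y_Z,\nu)\le\varepsilon$.*
- *Otherwise, for every $Z$ and every $\varphi\in\mathcal C$,*
$$\mathbb E\varphi(Y_Z)\le\mathbb E\varphi(G_Q)+\varepsilon r.\tag{2}$$

Our only complexity-theoretic input is Chan's theorem for the Hadamard predicate. His instances are partite.

**Theorem 5 (Chan [6]).** *Fix $\ell\ge2$ and $\eta'>0$, and let $M=2^{2^\ell-1-\ell}$. A 3-CNF formula can be mapped in polynomial time to a list of tuples $(v_c,b_c)_{\emptyset\ne c\subseteq[\ell]}$, with $b_c=\pm1$ and $v_c\in V_c$ for disjoint sets $V_c$, such that the following holds. The maximum over sign assignments $x$ of*
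$$\Pr\big[(b_cx(v_c))_c\text{ is a character}\big]$$
*is at least $1-\eta'$ if the formula is satisfiable, and at most $1/M+\eta'$ otherwise.*

**Lemma 6 (Constraint list).** *Fix $k\ge2$ and $\eta>0$. A 3-CNF formula can be mapped in polynomial time to a list of tuples $(v_a,b_a)_{\emptyset\ne a\subseteq[k]}$ whose uniform distribution has these properties.*

1. *All $v_a$ have the same law $\pi$, with support $X$.*
2. *The distribution is invariant under multiplying $b$ by a character.*
3. *If the formula is satisfiable, some $x:X\to\{\pm1\}$ makes $(b_ax(v_a))_a$ a character with probability at least $1-\eta$.*
4. *Otherwise, for every nonempty family $T$ of indices and all $f_a:X\to[-1,1]$,*
$$\Big|\mathbb E\prod_{a\in T}b_a\prod_{\text{all }a}f_a(v_a)\Big|\le\eta.$$

Apply Algorithm 1 to each column of $Z$, so that $y_a\in\mathbb R^q$ and $Y_Z=\sum_ab_ay_a$. Put $S=\sum_ay_ay_a^T$. The next lemma is the source of the relative error in (2).

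**Lemma 7 (Variance control).** *Given $q,D,R$ and $\theta,\zeta\in(0,1)$, there is $J$ such that the following holds for all $k_0\ge D$, all $\eta$, and all $Z$ with $r\le R$. The event*
$$\mathcal G=\{\max_a|y_a|^2\le\theta\ \text{ and }\ S\preceq Q+\theta I\}$$
*fails with probability at most $\zeta r$.*

For an integrable random vector $Y$ define
$$\Phi(Y)=\inf_{\alpha\in\mathbb R^\Sigma}\Big\{\mathbb E\log\sum_\sigma p(\sigma)e^{\langle Y,\sigma\rangle+\alpha(\sigma)}-\sum_\sigma p(\sigma)\alpha(\sigma)\Big\},$$
and let $\Gamma^G(\beta)=\sup_{Q\succeq0}\{\Phi(G_Q)-\operatorname{tr}Q/(2\beta)\}$.

**Lemma 8 (Variational facts).**

1. *$\Phi(Y)=\max\mathbb E[\langle Y,s(P)\rangle-\mathrm{KL}(P\|p)]$, over random laws $P$ coupled to $Y$ with $\mathbb EP=p$. Also $\Gamma_\beta(A)=\max_Z\{\Phi(Y_Z)-r/(2\beta)\}$.*
2. *$\Gamma_\beta(A)\le\Gamma^+(\beta\lambda(A))$. Moreover $\Gamma^+(\beta)>0$ if and only if $\beta>\beta_{\rm bin}$.*
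3. *$\Gamma^G$ is continuous and vanishes on $(0,\beta_{\rm sp}]$.*
4. *$\Gamma^G(\beta)<\Gamma^+(\beta)$ for $\beta>\beta_{\rm bin}$.*

**Proof structure.** Theorems 1 and 2 follow from Theorem 4 and Lemma 8. Theorem 4 follows from Lemmas 6 and 7.

### A.3 Detailed Proofs

#### Proof of Theorems 1 and 2

**Hardness.** Fix $\beta$ and $\varepsilon$. By Carathéodory's theorem, a finitely supported random $P$ attains $\Gamma^+(\beta)$. Apply Theorem 4 with $\nu$ the law of $\beta s(P)$.

Suppose the formula is satisfiable. The functional $\Phi$ is 1-Lipschitz for $W_1$, so Lemma 8(1) gives
$$\Gamma_\beta(A)\ge\mathbb E\big[\beta|s(P)|^2-\mathrm{KL}(P\|p)\big]-\varepsilon-\tfrac\beta2\mathbb E|s(P)|^2=\Gamma^+(\beta)-\varepsilon.\tag{3}$$

Suppose it is unsatisfiable. For each $\alpha$, the function $y\mapsto\log\sum_\sigma p(\sigma)e^{\langle y,\sigma\rangle+\alpha(\sigma)}$, minus its value at zero, belongs to $\mathcal C$. Indeed, its directional derivatives are the mean, variance and third central moment of a projection of a spin. So (2) gives $\Phi(Y_Z)\le\Phi(G_Q)+\varepsilon r$, and therefore
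$$\Gamma_{\beta'}(A)\le\Gamma^G\Big(\frac{\beta'}{1-2\varepsilon\beta'}\Big)\qquad\text{for all }0<\beta'<\frac1{2\varepsilon}.\tag{4}$$
By Lemma 8(3), $\Gamma_{\beta'}(A)$ is exactly zero whenever $1/\beta'\ge1/\beta_{\rm sp}+2\varepsilon$.

Taking $\beta$ slightly above $\beta_{\rm bin}$, and then $\varepsilon$ small, gives the reduction in Theorem 1. Taking $\beta'=\beta$ gives the last assertion of Theorem 2. Letting $\varepsilon\to0$ in (3) and (4) gives $w(\beta)\ge\Gamma^+(\beta)-\Gamma^G(\beta)$. With Lemma 8, this proves parts 1 and 2 of Theorem 2 and the lower bound in part 3.

**The eigenvalue window.** Lemma 8(2) gives $\lambda(A)\beta_c\ge\beta_{\rm bin}$. For the other side, let $\Pi=AA^T/m$ and $B=\beta\Pi-\beta_{\rm sp}I$, and let $e$ be a top unit eigenvector of $C$. For $f\in\mathbb R^m$ with $\sum_i f_i=0$ and small $\tau>0$, put
$$P_i(\sigma)=p(\sigma)\big(1+\tau f_i\langle\sigma,e\rangle\big).$$
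Then $s(P_i)=\tau f_ie/\beta_{\rm sp}$ and $\mathrm{KL}(P_i\|p)=\tau^2f_i^2/(2\beta_{\rm sp})+O(\tau^3|f_i|^3)$. The objective in (1) equals
$$\frac{\tau^2}{2\beta_{\rm sp}^2}\cdot\frac{f^TBf}{m}+O(\tau^3\|f\|_\infty^3).\tag{5}$$
A top eigenvector of $\Pi$ sums to zero because $A$ is centered. It makes (5) positive for small $\tau$ whenever $\beta\lambda(A)>\beta_{\rm sp}$.

**The algorithm for $\beta>\beta_{\rm sp}$.** Write $\Gamma^+=\Gamma^+(\beta)$ and $c=(1-\beta_{\rm sp}/\beta)\Gamma^+>0$. Consider
$$\mathrm{SDP}=\max\{\langle B,V\rangle/m:\ V\succeq0,\ V\mathbf 1=0,\ V_{ii}\le1\}.$$

Suppose $\Gamma_\beta(A)\ge\Gamma^+-c/4$, and let $V$ be the Gram matrix of the optimal vectors $s(P_i)$. The energy in (1) is $\frac\beta{2m}\langle\Pi,V\rangle$. Replacing $\Pi$ by $I$ leaves the objective at most $\Gamma^+$. Hence $\frac\beta{2m}\langle I-\Pi,V\rangle\le c/4$. Also $\frac\beta{2m}\operatorname{tr}V\ge\Gamma_\beta(A)\ge\Gamma^+/2$. Together these give $\mathrm{SDP}\ge c/2$.

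Conversely, suppose a feasible $V$ has value at least $c/4$. Set to zero the entries of $G_V$ that exceed $L$ in absolute value, and subtract the mean entry. The result $f$ has $\|f\|_\infty\le2L$ and $\mathbb E|f-G_V|^2\le3m/L^2$. Since $\|B\|\le\beta$, a large constant $L$ gives $\mathbb Ef^TBf/m\ge c/8$. By (5), $\Gamma_\beta(A)\ge c'$ for a constant $c'>0$ independent of $A$.

Solving the SDP to accuracy $c/10$ therefore certifies either $\Gamma_\beta(A)\le\Gamma^+-c/4$ or $\Gamma_\beta(A)\ge c'$. So $w(\beta)<\Gamma^+$. ∎

#### Proof of Theorem 4

Assume $\varepsilon<1$. It suffices to obtain errors $O(\varepsilon)$.

Choose a step function $F:\mathbb R\to\mathbb R^q$ with $F(g)\sim\nu$. Expand $F=\sum_{d\ge1}c_dH_d$ in orthonormal Hermite polynomials, and choose $D\ge1$ with $\sum_{d>D}|c_d|^2\le\varepsilon^2$. Set
$$R=\varepsilon^{-2},\qquad r_0=\varepsilon^29^{-D},\qquad\theta=\varepsilon r_0/q,\qquad\zeta=\varepsilon^2.$$
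Take $J$ from Lemma 7, then $k_0$ large, and finally $\eta$ small. None of these constants depends on the formula.

**Step 1: the matrix.** Use the normalized indicators of multisets as an orthonormal basis for the symmetric functions. Generate each draw from $\pi$ by reading $v_{\{1\}}$ from an independent member of the list. Enumerating all random choices in Algorithm 1 then gives a real matrix $A$ of polynomial size.

By Lemma 6(2), conditionally on $(j,v,u)$ the signs $b_a$ are centered and uncorrelated. So $Y=Y_Z$ has conditional mean zero and conditional covariance $S$. By Lemma 6(1), $\mathbb ES=Q$. Hence $A$ is centered and $A^TA=mI$.

**Step 2: completeness.** Let $x$ be as in Lemma 6(3), and set $z_d(\omega)=c_d\prod_lx(\omega_l)$. Then $r\le\mathbb E_\nu|y|^2$.

Condition on the event that $(b_ax(v_a))_a$ is a character $\chi$. By Lemma 6(2), $\chi$ is uniform, and it is independent of $(j,u)$. Thus the signs $\xi_i=\chi_i\prod_{l\le t}x(u_{i,l})$ are independent and uniform. With $n=k_j$,
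$$Y=\sum_{d=1}^Dc_dK_d,\qquad K_d=\binom nd^{-1/2}\sum_{a\subseteq[n],\,|a|=d}\ \prod_{i\in a}\xi_i.$$
Direct multiplication gives
$$K_1K_d=\sqrt{(d+1)(1-d/n)}\,K_{d+1}+\sqrt{d(1-(d-1)/n)}\,K_{d-1}.$$
As $n\to\infty$ this becomes the Hermite recurrence, and $K_1$ converges in law to $g$. So the conditional law of $Y$ converges to that of $\sum_{d\le D}c_dH_d(g)$. Second moments are bounded, so the convergence also holds in $W_1$. The complementary event contributes at most $2\sqrt{\eta\,\mathbb E_\nu|y|^2}$, by Cauchy–Schwarz. For large $k_0$ and small $\eta$ we get $W_1(Y,\nu)\le3\varepsilon$.

**Step 3: soundness for large and small $r$.** Let $\varphi\in\mathcal C$. Then $|\varphi(y)|\le|y|$, and $\mathbb E\varphi(G_Q)\ge0$ by Jensen's inequality. If $r>R$, then $\mathbb E\varphi(Y)\le\sqrt r\le\varepsilon r$, as required.

Now let $r\le R$. Lemma 7 and Cauchy–Schwarz give
$$\mathbb E\big[|Y'|\mathbf 1_{\mathcal G^c}\big]\le\varepsilon r\qquad\text{whenever }\mathbb E|Y'|^2\le r.\tag{6}$$

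Suppose $r\le r_0$. Fix $(j,v,u)$, which determines $\mathcal G$. By Lemma 6(2) we may multiply $b$ by an independent uniform character. For fixed $b$, each coordinate of $Y$ is then a polynomial of degree at most $D$ in uniform signs, and $Y$ has mean zero and covariance $S$.

Bonami's inequality [13, Chapter 9] states that $\mathbb Ef^4\le9^D(\mathbb Ef^2)^2$ for such polynomials. By Minkowski's inequality, the conditional mean of $|Y|^4$ is at most $9^D(\operatorname{tr}S)^2$. So that of $|Y|^3$ is at most $3^D(\operatorname{tr}S)^{3/2}$.

On $\mathcal G$ we have $\operatorname{tr}S\le2r_0$. Taylor's theorem, the inequality $\nabla^2\varphi(0)\succeq0$ and (6) give
$$\mathbb E\varphi(Y)\le\tfrac12\langle\nabla^2\varphi(0),Q\rangle+\tfrac16\,3^D\sqrt{2r_0}\,r+\varepsilon r.$$
Taylor's theorem also gives $\mathbb E\varphi(G_Q)\ge\frac12\langle\nabla^2\varphi(0),Q\rangle-r^{3/2}$. Thus (2) holds with error $2\varepsilon r$.

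**Step 4: soundness for $r_0<r\le R$.** Put
$$\tilde y_a=y_a\mathbf 1[|y_a|^2\le\theta],\qquad\tilde Y=\sum_ab_a\tilde y_a,\qquad Y'=\sum_ab'_a\tilde y_a,$$
where the $b'_a$ are fresh independent uniform signs. We have $Y=\tilde Y$ on $\mathcal G$ and $\mathbb E|Y-\tilde Y|^2\le r$. By (6), replacing $Y$ by $\tilde Y$ costs at most $\varepsilon r$.

Both $\tilde Y$ and $Y'$ lie in $[-2^k,2^k]^q$. On this cube $\varphi$ is within $\varepsilon r_0/3$ of a Bernstein polynomial whose degree and coefficients are bounded uniformly over $\mathcal C$. Fix $(j,u)$, so that $\tilde y_a$ depends only on $v_a$, and expand this polynomial at $\tilde Y$. Each term is a multiple of $\prod_{a\in T}b_a\prod_af_a(v_a)$ with $|f_a|\le1$.

Terms with $T=\emptyset$ are the same for $Y'$. The other terms have mean zero for $Y'$, and mean at most $\eta$ in absolute value for $\tilde Y$, by Lemma 6(4). For small $\eta$ we conclude that $|\mathbb E\varphi(\tilde Y)-\mathbb E\varphi(Y')|\le\varepsilon r_0\le\varepsilon r$.

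Finally fix $(j,v,u)$ in $\mathcal G$, and replace the signs $b'_a$ by standard Gaussians one at a time (Lindeberg's method). By Taylor's theorem the total cost is at most $\sum_a|y_a|^3\le\varepsilon\operatorname{tr}S$. The resulting vector is $G_S$. Convexity and the bound on second derivatives give
$$\mathbb E\varphi(G_S)\le\mathbb E\varphi(G_{Q+\theta I})\le\mathbb E\varphi(G_Q)+q\theta/2.$$
Average over $\mathcal G$ and use (6) on its complement. Altogether (2) holds with error $5\varepsilon r$.

**Step 5: rational entries.** For a small rational $\tau>0$, approximate $A$ by a rational matrix within $\tau\sqrt m$ in operator norm. Subtract the mean row and divide by $1+\tau$. The result is nonzero and normalized, and its field $\hat Y$ satisfies $\mathbb E|\hat Y-Y|^2\le4\tau^2r$. Both fields are centered and $|\nabla\varphi(y)-\nabla\varphi(0)|\le|y|$. Hence
$$|\mathbb E\varphi(\hat Y)-\mathbb E\varphi(Y)|\le\mathbb E\big[|\hat Y-Y|(|\hat Y|+|Y|)\big]\le4\tau r.$$
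Both conclusions survive for small $\tau$. ∎

#### Proof of Lemma 6

Consider an unsatisfiable formula in Theorem 5. The characters form a subgroup with $M$ cosets. Negating $x$ on some of the parts $V_c$ shows that every coset has probability at most $1/M+\eta'$. Since $\ell\ge2$, the product of all coordinates is constant on each coset, and it equals $1$ on half of them. Therefore
$$\Big|\mathbb E\prod_cb_cf_c(v_c)\Big|\le M\eta'\tag{7}$$
for sign-valued $f_c$. By multilinearity, (7) holds for all $f_c:V_c\to[-1,1]$.

For every $I\subseteq[k]$ with $|I|\ge2$, draw an independent tuple $(v^I,b^I)$ from Theorem 5, indexed by the nonempty subsets of $I$. Draw uniform signs $\chi_1,\dots,\chi_k$, and set
$$v_a=\big(a,(v^I_{a\cap I})_{I:\,a\cap I\ne\emptyset}\big),\qquad b_a=\prod_{i\in a}\chi_i\prod_{I:\,a\cap I\ne\emptyset}b^I_{a\cap I}.$$
Property 2 is immediate. For property 3, let $x(v_a)$ be the product of the good assignments to the components of $v_a$, and take a union bound over $I$.

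For property 4, let $n_I$ count the sets $a\in T$ that contain $I$. A maximal member $I$ of $T$ has $n_I=1$, so there is a minimal nonempty $I$ with $n_I$ odd. If $I=\{i\}$, averaging over $\chi_i$ gives zero.

Otherwise, for each nonempty $c\subseteq I$, the number of $a\in T$ with $a\cap I=c$ is
$$\sum_{c\subseteq I'\subseteq I}(-1)^{|I'\setminus c|}n_{I'}.$$
This is odd by the minimality of $I$. After fixing everything except $(v^I,b^I)$, the expectation is therefore of the form (7), times a constant in $[-1,1]$. A small $\eta'$ gives properties 3 and 4.

Finally identify the indices with the nonzero vectors of $\mathbb F_2^k$, and permute them by a uniform element of $GL_k(\mathbb F_2)$. This preserves properties 2–4. The action is transitive, which gives property 1. ∎

#### Proof of Lemma 7

First let $q=1$, so that $Q=r$, and let $0<\gamma\le\theta$.

**Step 1: large terms are rare.** The numbers $n_{j,d}=\binom{k_j}d$ at least double with $j$. Hence
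$$\Pr[\max_ay_a^2>\gamma]\le\frac1J\sum_d\mathbb E\sum_jn_{j,d}\mathbf 1[n_{j,d}<z_d^2/\gamma]\le\frac{2r}{\gamma J}.\tag{8}$$

**Step 2: the constraint has little influence on the variance.** Fix $j$. Let $\rho_a=y_a^2\mathbf 1[y_a^2\le\gamma]$, and let $\bar\rho_a$ be its average over $v_a\sim\pi$. Put $\Delta_a=\rho_a-\bar\rho_a$. Then $\|\Delta_a\|_2\le\|\rho_a\|_2$ and $\sum_a\|\rho_a\|_2^2\le\gamma r$.

Take $a\ne a'$, and suppose without loss of generality that some $i$ lies in $a\setminus a'$. Then $\Delta_{a'}$ does not depend on $u_i$. With the other blocks fixed, $\rho_a$ is a symmetric function of the $t+1$ i.i.d. variables $(v_a,u_i)$, and $\mathbb E_{u_i}\Delta_a$ is its centered projection onto the first of them. The $t+1$ such projections are orthogonal and have equal norms. So
$$|\mathbb E\Delta_a\Delta_{a'}|\le\|\mathbb E_{u_i}\Delta_a\|_2\|\Delta_{a'}\|_2\le t^{-1/2}\|\rho_a\|_2\|\rho_{a'}\|_2.$$
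There are at most $2^k=\sqrt t$ indices. Hence $\mathbb E(\sum_a\Delta_a)^2\le2\gamma r$, and
$$\Pr\Big[\sum_a\Delta_a>\theta/2\Big]\le\frac{8\gamma r}{\theta^2}.\tag{9}$$

**Step 3: the remaining excess telescopes over the scales.** For $I\subseteq[k]$ with $|I|\ge D$, define the U-statistic
$$U_I=\sum_{d=1}^D\binom{|I|}d^{-1}\sum_{a\subseteq I,\,|a|=d}\mathbb E_{v\sim\pi}\,z_d\big(v,(u_i)_{i\in a}\big)^2.$$
It has mean $r$. Outside the events in (8) and (9) we have $S\le U_{[k_j]}+\theta/2$.

Put $L=r+\theta/2$ and $e_j=\mathbb E\min(U_{[k_j]},L)\in[0,r]$ for $0\le j\le J$. For $j\ge1$, let $M_j$ be the average of $\min(U_I,L)$ over the sets $I\subseteq[k_j]$ of size $k_{j-1}$. The average of $U_I$ over these sets is $U_{[k_j]}$. Consequently
$$M_j\le\min(U_{[k_j]},L),\qquad\mathbb EM_j=e_{j-1}.$$
Two random such sets intersect with probability at most $k_{j-1}^2/k_j=1/J$, and disjoint sets give independent terms. So $\operatorname{Var}M_j\le Lr/J$.

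If $U_{[k_j]}>L$, then either $M_j>r+\theta/4$ or $\min(U_{[k_j]},L)-M_j\ge\theta/4$. The inequalities of Chebyshev and Markov give
$$\Pr[U_{[k_j]}>L]\le\frac{16Lr}{J\theta^2}+\frac{4(e_j-e_{j-1})}\theta.$$
Average over $j$ and add (8) and (9):
$$\Pr[\mathcal G^c]\le r\Big(\frac{8\gamma}{\theta^2}+\frac2{\gamma J}+\frac{16(R+1)}{J\theta^2}+\frac4{J\theta}\Big).$$
Choose $\gamma=\zeta\theta^2/16$ and then $J$ large.

**Step 4: general $q$.** Let $\theta'=\theta/(q(2R+3))$. Let $\mathcal N$ be a finite $\theta'$-net of the unit sphere of $\mathbb R^q$ containing the coordinate vectors. Apply the scalar case to $Ze$ for each $e\in\mathcal N$, with parameters $\theta'$ and $\zeta/|\mathcal N|$.

Outside an event of probability at most $\zeta r$, the coordinate vectors give $|y_a|^2\le q\theta'\le\theta$ and $\operatorname{tr}S\le R+1$. Then $\|S-Q\|\le R+1$, so every unit vector $e$ satisfies $e^T(S-Q)e\le\theta'+2\theta'(R+1)\le\theta$. ∎

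#### Proof of Lemma 8

**(1)** By the Gibbs variational principle, the expression defining $\Phi$ is at least $\mathbb E[\langle Y,s(P)\rangle-\mathrm{KL}(P\|p)]$, for every $\alpha$ and every admissible $P$. It is coercive in $\alpha$ modulo constants, because $p$ has full support. At a minimizer, the first-order condition says that $P(\sigma)\propto p(\sigma)e^{\langle Y,\sigma\rangle+\alpha(\sigma)}$ has mean $p$. This $P$ is a function of $Y$ and gives equality.

For the formula for $\Gamma_\beta$, substitute $\frac\beta2\|M\|_F^2=\max_Z\{\langle Z,M\rangle-\|Z\|_F^2/(2\beta)\}$ into (1) and exchange the maxima.

**(2)** The squared norm in (1) is at most $\frac{\lambda(A)}m\sum_i|s(P_i)|^2$, which gives the first claim. If $\beta\le\beta_{\rm bin}$, the integrand in $\Gamma^+$ is nonpositive. Otherwise it is positive at some $P_0$. Take $P=P_0$ with probability $\tau$ and $P=(p-\tau P_0)/(1-\tau)$ otherwise. The first outcome contributes a positive multiple of $\tau$ and the second contributes $O(\tau^2)$.

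**(3)** Take $\alpha(\sigma)=-\sigma^TQ\sigma/2$, and move the expectation inside the logarithm by Jensen's inequality. This gives
$$\Phi(G_Q)\le\tfrac12\operatorname{tr}(QC)\le\frac{\operatorname{tr}Q}{2\beta_{\rm sp}}.\tag{10}$$
Since $\Phi(0)=0$, it follows that $\Gamma^G=0$ on $(0,\beta_{\rm sp}]$. The function $\Gamma^G$ is finite because $\Phi(Y)\le\mathbb E|Y|$. It is convex in $1/\beta$, and hence continuous.

**(4)** Let $r_1=\beta_{\rm sp}\Gamma^+(\beta)>0$. If $\operatorname{tr}Q\le r_1$, then (10) bounds the objective of $\Gamma^G$ by $\Gamma^+(\beta)/2$. Otherwise some coordinate of $G_Q$ has variance at least $r_1/q$. Take $P$ optimal in part 1 and complete the square. Since $|s(P)|\le1$,
$$\begin{aligned}\Phi(G_Q)-\frac{\operatorname{tr}Q}{2\beta}&=\mathbb E\Big[\frac\beta2|s(P)|^2-\mathrm{KL}(P\|p)\Big]-\frac{\mathbb E|G_Q-\beta s(P)|^2}{2\beta}\\&\le\Gamma^+(\beta)-\frac{\mathbb E\big(\sqrt{r_1/q}\,|g|-\beta\big)_+^2}{2\beta}.\end{aligned}$$
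The subtracted term is positive and does not depend on $Q$. ∎
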